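# Chaos in a large phase oscillator network on a circle with random frequencies below the synchronization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ phase oscillators on a circle whose infinite-range interaction has finitely many Fourier coefficients, all nonnegative. This includes the Kuramoto model and the Mexican-hat-type network. The natural frequencies are independent samples from a positive, symmetric, one-humped density with regular tails, such as a Gaussian or a Lorentzian. We prove that, at every nonzero interaction strength below the synchronization threshold, the topological entropy lies between $e^{-\sqrt{\log N}}$ and a power of $\log N$, with probability tending to one. A typical large network is thus topologically chaotic throughout the desynchronized phase, with entropy $N^{-1+o(1)}$ per oscillator. We do not treat the synchronized phases, or prove positive Lyapunov exponents for typical initial conditions.

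PACS numbers: 05.45.Xt, 05.45.-a, 05.45.Jn

---

Populations of rhythmic units, from pacemaker cells to Josephson junctions, fall into step when their interaction overcomes the spread of their frequencies. The phase models of Winfree [1] and Kuramoto [2] describe this as a phase transition. For infinitely many oscillators, the resulting picture is simple. In a stationary state each oscillator feels a constant field, and it either locks or rotates periodically. The local stability of these states in the Kuramoto model is now well understood [3].

Simulations of finite networks depart from this picture. Uezu, Kimoto and Okada [4] solved the stationary problem for a network on a circle with Mexican-hat-type interaction. Their theory and simulations disagreed on one point. In one of the synchronized states, the Lorenz plot of a desynchronized oscillator was scattered. They inferred that the motion is chaotic at finite $N$ and becomes quasi-periodic only in the limit.

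For the Kuramoto model below threshold, Popovych, Maistrenko and Tass [5] had found such "phase chaos" numerically, with a largest Lyapunov exponent of order $1/N$. Carlu, Ginelli and Politi [6] obtained the law $(\log N)/N$ for random frequencies, by simulation and approximate arguments. Chaos has also been simulated in networks made of a few populations [7].

To our knowledge, it has not been proved that a large network with randomly drawn frequencies is chaotic, even for the Kuramoto model. A chaotic example with specially chosen frequencies does not decide the question. A small group of oscillators interacts internally with strength $1/N$, while the others exert on it a force that is typically of order $N^{-1/2}$ and can be of order one. This force has to be controlled for all time, whereas mean-field approximations hold for finite times.

In this paper, we obtain this control in the whole desynchronized phase, and we determine the entropy up to a factor $N^{o(1)}$. We use the Möbius structure of sinusoidal coupling [8], the nonlinear Plancherel identity [9], and Young integration [10]. The use of variation norms for such oscillatory equations follows [11]. The symbolic dynamics uses Melnikov's method [12] and topological horseshoes [13,14].

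Now we define the network. The $j$th oscillator is located at $\theta_j=2\pi j/N$, and its phase obeys
$$\dot\phi_j=\omega_j+\frac1N\sum_l J(\theta_j-\theta_l)\sin(\phi_l-\phi_j).\tag{1}$$
We assume
$$J(\theta)=\sum_{|m|\le M}\kappa_me^{im\theta},\qquad \kappa_{-m}=\kappa_m\ge0,\qquad \kappa=\max_m\kappa_m>0.\tag{2}$$
The Mexican-hat-type interaction $J_0+J_1\cos\theta$, with $J_0,J_1\ge0$, has $\kappa=\max(J_0,J_1/2)$. The Kuramoto model is the case $J_1=0$.

The $\omega_j$ are independent with density $g$. We assume that $g$ is continuous, positive, even and nonincreasing on $[0,\infty)$, and that for some $s_0>0$ and $B\ge2$
$$\int|\omega|^{s_0}g(\omega)\,d\omega<\infty,\qquad g(2\omega)\ge g(\omega)^B\ \text{ for large }\omega .\tag{3}$$
Gaussian, Lorentzian and two-sided exponential densities qualify.

With $z_j=e^{i\phi_j}$, the order parameters and the local field are
$$W_m=\frac1N\sum_je^{-im\theta_j}z_j,\qquad h(\theta)=\sum_m\kappa_mW_me^{im\theta},\qquad h_j=h(\theta_j).$$
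We write $W$ for the vector of those $W_m$ with $\kappa_m>0$. Equation (1) becomes
$$\dot z_j=i\omega_jz_j+\tfrac12\left(h_j-\bar h_jz_j^2\right).\tag{4}$$
Let $h_{\rm top}$ be the topological entropy of the flow (1) on the $N$-torus.

**Theorem.** *Let $J$ and $g$ be as above, and let $\kappa<2/(\pi g(0))$. There is a constant $C$ such that the following hold with probability tending to one as $N\to\infty$.*

*(i) The entropy satisfies $e^{-\sqrt{\log N}}<h_{\rm top}\le(\log N)^C$.*

*(ii) The sum of the positive Lyapunov exponents is at most $(\log N)^C$ for every ergodic invariant measure. It exceeds $e^{-\sqrt{\log N}}$ for at least one.*

*(iii) Every solution satisfies $\int_t^{t+N}|W|^2\le(\log N)^C$ for every $t$.*

The condition on $\kappa$ describes exactly the paramagnetic phase of [4]. Part (iii) shows how the Lorenz plot collapses in this phase. If $|\omega_j|\ge2J(0)$, the duration of each revolution differs from $2\pi/|\omega_j|$ by at most $|\omega_j|^{-1}\int|h_j|$, taken over that revolution. The root-mean-square scatter is therefore at most $N^{-1/2+o(1)}$.

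The lower bound in (i) is the main point. We find $N^{1-o(1)}$ small clusters of oscillators with nearly equal frequencies. We show that each moves almost as if it were isolated, whatever the others do. We then show that the clusters can follow arbitrary binary sequences independently.

Let us first fix notation. We put $\ell=\log N$ and take $N$ large. Constants $C$ and terms $o(1)$ are uniform over solutions, initial times and clusters. We write $X\lesssim Y$ for $X\le C\ell^{C'}Y$ with an *absolute* exponent $C'$. We put $\eta=\ell^{-A}$, where $A$ is so large that $\eta^{1/4}$ beats all the powers of $\ell$ hidden in this notation.

Now we describe the frequency sample. Let $\Omega_0$ be the least positive number with $g(\Omega_0)\le\eta$ and ${\rm Prob}(|\omega|>\Omega_0)\le\eta$. Oscillators with $|\omega_j|\le\Omega_0$ form the *core*, and the others form the *tail*.

We have $\Omega_0\to\infty$, and one of the two defining inequalities is an equality. If it is the second, Markov's inequality gives $L=O(\eta^{-1/s_0})$ with ${\rm Prob}(\Omega_0<|\omega|\le L)\ge\eta/2$, so that $g(\Omega_0)\ge\eta/4L$. In either case $-\log g(\Omega_0)=O(\log\ell)$. Put
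$$\Omega=\Omega_0\ell^{c_0},\qquad c_0=1/(4\log_2B).$$
Iterating (3) gives $g(2\Omega)\ge\exp(-\ell^{1/3})$.

For any fixed $\delta>0$, with probability tending to one, $\max|\omega_j|\le N^{2/s_0}$, the tail has at most $2\eta N$ members, and
$$\#\{j\in{\rm tail}:\omega_j\in I\}\le C(\eta N|I|+\ell),\tag{5}$$
$$\#\{j:\omega_j\in I,\ \theta_j\in I'\}\le(1+\delta)g(0)N\frac{|I||I'|}{2\pi}+C_\delta\ell\tag{6}$$
for all intervals $I$ and arcs $I'$. For (5) and (6), apply Chernoff's bound to the polynomially many relevant arcs and intervals with endpoints in $N^{-1}\mathbb Z$.

Fix an integer $k$ and real numbers $x_1,\dots,x_k$, to be chosen later independently of $N$. A *cluster* with center $\nu\in[\Omega,\Omega+1]$ is a set of $k$ oscillators, labelled by $a$, such that

- $|\omega_a-\nu-J(0)x_a/N|\le\eta/N$ and $\theta_a\in[0,\eta]$;
- no other oscillator has $|\omega_j-\nu|\le1/(\eta N)$.

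Take $\lfloor\eta N/3\rfloor$ disjoint intervals of length $2/(\eta N)$ in $[\Omega,\Omega+1]$. A given frequency falls in a given interval with probability at most $2/N$. Hence each midpoint is the center of a cluster with probability at least
$$\binom{\lfloor\eta N/2\pi\rfloor}{k}\Big(\frac{2\eta g(2\Omega)}N\Big)^k\Big(1-\frac2N\Big)^N\ge\exp(-C\ell^{1/3}).$$
Changing one frequency changes the number $Q$ of these clusters by at most two. The Efron–Stein inequality gives ${\rm Var}\,Q\le2N$, so with probability tending to one
$$Q\ge N\exp(-\ell^{2/5}).\tag{7}$$
We fix a sample with all these properties. The rest of the proof is deterministic.

Now we estimate oscillatory integrals on a time window $[0,T]$ with $T\le CN$. Functions on the window are extended by zero, and $\hat f(\xi)=\int fe^{-i\xi t}dt$. For $1\le n\le N$, define
$$w_n(\xi)=\frac1{|\xi|+n/N}+\frac1{N^2},\qquad w=w_1,\qquad \|f\|_\nu^2=\int|\hat f(\xi)|^2w(\xi-\nu)\,d\xi .$$
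The subscript $2$ always denotes the $L^2$ norm. Summing (5) and (6) over dyadic distances gives, for integers $r\ne0$,
$$\frac1N\sum_jw(\xi-r\omega_j)\lesssim1,\qquad \frac1N\sum_{j\in\rm tail}w_n(\xi-\omega_j)\lesssim\eta+\frac1n.\tag{8}$$

Let $1/p=1/2+1/\ell$, and let $[X]=\sup(\sum|X(t_{i+1})-X(t_i)|^p)^{1/p}$ be the $p$-variation. Young's inequality [10] bounds $|\int_s^t(f-f(s))\,dX|$ by $(1+\sum_nn^{-2/p})[f][X]$, and the constant is at most $\ell$. Thus, on any interval and also for matrix-valued functions,
$$\Big[\int f\,dX\Big]\le(\sup|f|+\ell[f])\,[X].\tag{9}$$

We claim that every $f\in L^2(\mathbb R)$ satisfies, on $[0,T]$,
$$\Big[\int_0^tfe^{-i\nu s}ds\Big]\lesssim\|f\|_\nu.\tag{10}$$
Take $\nu=0$. Split $f$ into the frequency ranges $|\xi|\le1/N$, $|\xi|>N^2$, and $O(\ell)$ dyadic ranges between them. The first piece contributes total variation at most $C\|f\|_\nu$. A piece $f_d$ supported in $|\xi|\ge d$ has a primitive $Y$ with $\|Y\|_2\le\|f_d\|_2/d$. Moreover,
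$$|Y(t)-Y(s)|^2\le2\big||Y|Y(t)-|Y|Y(s)\big|\le4\int_s^t|Y||\dot Y|.$$
So the 2-variation of $Y$ is at most $2d^{-1/2}\|f_d\|_2\le C\|f\|_\nu$. The whole primitive therefore has 2-variation at most $C\ell\|f\|_\nu$. Its total variation is at most $CN^{3/2}\|f\|_\nu$. Hölder's inequality, with weight $2/\ell$ on the total variation, gives (10).

Call an interval a *block* for $X$ if $[X]\le1/(4\ell)$ on it. Since $[X]^p$ is superadditive, the window can be cut into at most $1+(4\ell[X])^p$ blocks. Let $b_j$ be the least number of blocks for $X_j=\int_0^th_je^{-i\omega_js}ds$. Then
$$b_j\lesssim n+\int|\hat W(\xi)|^2w_n(\xi-\omega_j)\,d\xi\qquad(1\le n\le N).\tag{11}$$
Indeed, let $h'$ be the part of $h_j$ with frequencies $|\xi-\omega_j|\le n/N$. It contributes total variation at most $\sqrt T\|h'\|_2\le C(n+N\|h'\|_2^2/n)$. On the remaining frequencies $w\le2w_n$, and (10) applies. A common refinement of the two resulting partitions proves (11).

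The function $\tilde\phi=\phi_j-\omega_jt$ obeys $d\tilde\phi={\rm Im}(e^{-i\tilde\phi}dX_j)$. On a block, (9) therefore gives $[\tilde\phi]\le1/\ell$, and then
$$\Big|\int{\rm Re}(\bar h_jz_j)\,dt\Big|\le1\quad\text{on every subinterval of a block.}\tag{12}$$
In any partition of the window, at most $b_j$ intervals straddle the end of a block. Hence $[e^{ir\tilde\phi}]\le C|r|b_j^{1/p}\le C|r|b_j^{1/2}$, where we used the trivial bound $b_j\le C\ell N$. By (9) and (10),
$$\Big|\int_0^t\bar fz_j^r\,ds\Big|\lesssim|r|\,b_j^{1/2}\|f\|_{r\omega_j}\qquad(t\le T,\ r\neq0).\tag{13}$$
Duality, the Cauchy–Schwarz inequality and (8) now give, for any set $S$ and constants $|c_j|\le1$,
$$\Big\|\frac1N\sum_{j\in S}c_jz_j^r\Big\|_2^2\lesssim\frac{r^2}N\sum_{j\in S}b_j.\tag{14}$$

Now we prove (iii). Here we cannot lose a power of $\ell$ in the leading term. Let $\sigma=\ell^{-A'}$, with $A'$ a large absolute constant, and let $T=N\sigma^2/\ell^2$. It suffices to show that
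$$\Lambda=\int_0^T\sum_m\kappa_m|W_m|^2dt=\frac1N\sum_j\int_0^T{\rm Re}(\bar h_jz_j)\,dt$$
is bounded by a constant.

For complex $\omega$ and $\theta$, put $h^*(\theta)=\overline{h(\bar\theta)}$ and solve
$$\dot U=\frac12\begin{pmatrix}0&h(\theta)e^{-i\omega t}\\ h^*(\theta)e^{i\omega t}&0\end{pmatrix}U,\qquad U(0)=1.\tag{15}$$
The matrix $U(T)$ is entire in $(\omega,\theta)$. So, with the Hilbert–Schmidt norm, the function
$$u(\omega,\theta)=\max\{0,\log(\|U(T)\|_{\rm HS}^2/4)\}$$
is continuous and plurisubharmonic.

Put $y=\exp\frac12\{i(\phi_j-\omega_jt)+\int_0^t{\rm Re}(\bar h_jz_j)\}$. Then $(y,\bar y)$ solves the linear system in (15) at $(\omega_j,\theta_j)$. Consequently,
$$\Lambda\le\log4+\frac1N\sum_ju(\omega_j,\theta_j).\tag{16}$$
We compare this sum with
$$\Phi(y_1,y_2)=\frac1{2\pi}\int_0^{2\pi}\!\!\int_{\mathbb R}u(\omega+iy_1,\theta+iy_2)\,d\omega\,d\theta .$$
For real arguments $U\in SU(1,1)$, so $u\le\log|U_{11}(T)|^2$. The nonlinear Plancherel identity (see the appendix of [9]) reads, in our normalization,
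$$\int_{\mathbb R}\log|U_{11}(T)|^2d\omega=\frac\pi2\int_0^T|h(\theta)|^2dt .$$
Therefore $\Phi(0,0)\le\pi\kappa\Lambda/2$.

Next let $|y_1|\le1/T$ and $|y_2|\le1$, and let $X$ be the primitive of the coefficient matrix in (15). By (9), the propagator over a block has operator norm at most $1+1/\ell$. Hence $u=0$ if $[X]\le1/(4\ell)$, and $u\lesssim[X]^2$ otherwise. By (10), $[X]\lesssim\|f\|_\omega$, where $\omega$ is real and $f$ is a pair of functions independent of $\omega$, with $\|f\|_2^2\le C\Lambda\le CN$.

The frequencies $|\xi-\omega|>N^2$ contribute only $O(1/N)$ to $\|f\|_\omega^2$. They can thus be dropped wherever $u\ne0$, and
$$u\lesssim\int_{|\xi-\omega|\le N^2}|\hat f(\xi)|^2w(\xi-\omega)\,d\xi .$$
Integrating gives $\Phi\lesssim\Lambda$. The same argument shows that $u$ vanishes for large $|\omega|$, uniformly in the other variables.

So $\Phi$ is a continuous plurisubharmonic function that depends only on imaginary parts, and hence it is convex. For $|y_1|\le\sigma/T$ and $|y_2|\le\sigma$, convexity gives
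$$\Phi(y_1,y_2)\le(1-\sigma)\Phi(0,0)+\sigma\Phi(y_1/\sigma,y_2/\sigma)\le(\pi\kappa/2+o(1))\Lambda.\tag{17}$$

Bound each $u(\omega_j,\theta_j)$ by its mean over the complex bidisc of radii $\sigma/T$ and $\sigma$. Sum over $j$, and use (6) to count the bidiscs containing a given point. Since $N\sigma^2/T=\ell^2$, the average in (16) is at most $(1+\delta)g(0)+O(1/\ell)$ times the bound (17). For small $\delta$, the resulting coefficient of $\Lambda$ is less than one, because $\pi\kappa g(0)/2<1$. Hence $\Lambda\le C$, which proves (iii).

With (8) and (11), we now have on every window of length at most $CN$
$$\|W\|_2\lesssim1,\qquad \frac1N\sum_jb_j\lesssim1.\tag{18}$$

Let us deduce the upper bounds in (i) and (ii). The Jacobian of (1) is $-{\rm diag}\,{\rm Re}(\bar h_jz_j)+G$, where $G_{jl}=J(\theta_j-\theta_l)\cos(\phi_l-\phi_j)/N$. The matrix $G$ has bounded rank and bounded norm.

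Multiply the $j$th tangent coordinate by $\exp\int{\rm Re}(\bar h_jz_j)$, integrated from the start of the current block of $X_j$. By (12), these factors lie in $[1/e,e]$. Between the ends of blocks, the new coordinates obey a linear equation whose matrix has bounded trace norm. At the end of a block, one coordinate is multiplied by at most $e$.

Every exterior power of the time-$N$ derivative therefore has norm at most $\exp(CN+\sum b_j)$. By (18), the sum of the positive Lyapunov exponents is $\lesssim1$. Ruelle's inequality [15] bounds the entropy of an ergodic measure by this sum, and the variational principle gives $h_{\rm top}\lesssim1$. The same two facts show that the lower bound in (ii) follows from that in (i).

Now we show that a cluster moves almost as if it were isolated. Fix a cluster with center $\nu$ and a window with $T\le CN$. Split
$$W=W^{\rm co}+W^{\rm ta}+W^{\rm cl}$$
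into the contributions of the core, the tail outside the cluster, and the cluster. Put $v=\|W\|_\nu$. Clearly $\|W^{\rm cl}\|_\nu\le C$. By (4),
$$i(\omega_j-\xi)\hat z_j(\xi)=z_je^{-i\xi t}\Big|_0^T-\tfrac12\hat h_j(\xi)+\tfrac12\int_0^T\bar h_jz_j^2e^{-i\xi t}dt.\tag{19}$$

We begin with the tail. For $d\ge1/N$, let $S_d$ consist of the tail oscillators outside the cluster with $|\omega_j-\nu|\le d$. This set is empty for $d\le1/(\eta N)$, so (5) gives $\#S_d\lesssim\eta Nd$ for all $d$. For $|\xi-\nu|\le d$, we claim
$$\frac1N\sum_{S_d}b_j\lesssim\eta^{1/2}d\,(1+v^2),\qquad \frac1N\sum_{S_d}\|W\|^2_{2\omega_j-\xi}\lesssim d\,v^2.\tag{20}$$
For the first bound, use (11) with $n=\eta^{-1/2}$. Both sums then involve an integral of $|\hat W(\xi')|^2$ against a sum of weights. Where $|\xi'-\nu|\le6d$, use (8) and $1\le7d\,w(\xi'-\nu)$. Elsewhere each weight is at most $2w(\xi'-\nu)$, and we use the bound on $\#S_d$. This proves (20).

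Divide the $\xi$ axis into $|\xi-\nu|\le1/N$ and the dyadic shells $d/2<|\xi-\nu|\le d$ with $d\le N^2$. The remaining frequencies contribute $O(1/N)$ to $\|W^{\rm ta}\|_\nu^2$. On the piece with outer radius $d$, the weight is at most $C/d$. By (14) and (20), the oscillators in $S_{2d}$ contribute $\lesssim\eta^{1/4}(1+v)$ to the norm on this piece.

For the other tail oscillators, (13) and (19) give
$$|\hat z_j(\xi)|\lesssim\frac{1+|\hat W(\xi)|+b_j^{1/2}\|W\|_{2\omega_j-\xi}}{|\omega_j-\xi|}.$$
Group them into the $O(\ell)$ dyadic sets $S_{2d'}\setminus S_{d'}$ with $d'\ge2d$. By (20) and the Cauchy–Schwarz inequality, their contribution to $|\hat W^{\rm ta}(\xi)|$ is
$$\lesssim\eta(1+|\hat W(\xi)|)+\eta^{1/4}(1+v)v .$$
Summing over the $O(\ell)$ pieces, we obtain
$$\|W^{\rm ta}\|_\nu\lesssim\eta^{1/4}(1+v)^2.\tag{21}$$

For the core, first let $|\xi-\nu|\le1$, so that $|\omega_j-\xi|\ge\Omega/2$. Solve (19) for $\hat z_j$ and sum over the core. By (14) and (18), the last term contributes $\lesssim1$, and the others contribute at most $C(1+|\hat W(\xi)|)/\Omega$. For $|\xi-\nu|>1$, use $\|W^{\rm co}\|_2\lesssim1$. Thus $\|W^{\rm co}\|_\nu$ is at most a power of $\ell$ plus $Cv/\Omega$.

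Since $\Omega\to\infty$, there is an absolute $C_1$ such that
$$v\le\ell^{C_1}\{1+\eta^{1/4}(1+v)^2\}.$$
For large $A$, this excludes the value $v=2\ell^{C_1}$. But $v$ is continuous in $T$ and vanishes at $T=0$. Hence $v\lesssim1$ and $\|W^{\rm ta}\|_\nu\lesssim\eta^{1/4}$.

For a member $a$ of the cluster, the norms $\|\cdot\|_{\omega_a}$ and $\|\cdot\|_\nu$ are comparable, so $b_a\lesssim1$. Put $W^{\rm out}=W^{\rm ta}+W^{\rm cl}$. Then
$$\Big|\int_0^tW^{\rm ta}\bar z_a\Big|\lesssim\eta^{1/4},\qquad \Big|\int_0^tW^{\rm out}\bar z_a\Big|\le C,\qquad\|W^{\rm out}\|_2\lesssim\eta^{1/4}.\tag{22}$$
The first two bounds follow from (13) and $|W^{\rm cl}|\le C/N$. The last follows from (8), (11) and (14), with $n=\eta^{-1/2}$.

The effect of the core need not be small. We show that it shifts all the phases of the cluster equally. Call a family of functions $F_a(t)$ *common* if $F_a-F_{a'}=o(1)$ on the window for all members $a,a'$.

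A *moment* is a sum $Y=N^{-1}\sum_{\rm core}c_jz_j^r$ with $r\ne0$ and constants $|c_j|\le1$ independent of $a$. Examples are $W_m^{\rm co}$ and its conjugate. We have $|Y|\le1$, and $\|Y\|_2\lesssim1$ by (14). A *monomial* is a product
$$\Pi=e^{im\theta_a}z_a^rY_1\cdots Y_n,\qquad m,r\in\mathbb Z,\quad n\ge2 .$$
It satisfies $\int_0^T|\Pi|\lesssim1$, with a power of $\ell$ that does not depend on $n$.

We claim that $\int_0^t\Pi$ is common. If $r=0$, this follows from $|\theta_a-\theta_{a'}|\le\eta$. If $r\ne0$, differentiate $\Pi$ by (4), and insert $W=W^{\rm co}+W^{\rm out}$. The result is
$$\dot\Pi=ir\nu\Pi+\Omega_0\sum_i\gamma_i\Pi_i+O\Big((|W^{\rm out}|+N^{-1})\sum_i|Y_i|\Big).$$
The first sum has boundedly many terms, with bounded coefficients independent of $a$. Each $\Pi_i$ is again a monomial, because a moment can become constant only when a factor $W^{\rm co}_m$ or its conjugate appears with it.

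By (22), the error term has integral $o(1)$. Hence
$$\int_0^t\Pi=-\frac{\Omega_0}{ir\nu}\sum_i\gamma_i\int_0^t\Pi_i+o(1),\qquad \frac{\Omega_0}\nu\le\ell^{-c_0}.$$
Repeat this $q$ times on the terms with $r\ne0$. The remainder is $\lesssim\ell^{-c_0q}$, which is $o(1)$ for a large fixed $q$. This proves the claim.

Now let $I_m=\int_0^tW_m^{\rm co}\bar z_a$. We have
$$\frac d{dt}(z_j\bar z_a)=i(\omega_j-\nu)z_j\bar z_a-i(\omega_a-\nu)z_j\bar z_a+\tfrac12(h_j-\bar h_jz_j^2)\bar z_a+\tfrac12z_j(\bar h_a-h_a\bar z_a^2).$$
Multiply by $e^{-im\theta_j}/\{iN(\omega_j-\nu)\}$, sum over the core, and integrate. The boundary term and the term with $\omega_a-\nu$ are $o(1)$. By (22), the term $h_j\bar z_a$ gives $DI+o(1)$, where the matrix $D=O(1/\Omega)$ is independent of $a$. The other terms give integrals of monomials, up to $o(1)$.

Thus $(1+D)I$ is common and $\lesssim1$, and so is $I$. It follows that the phase shift ${\rm Im}\sum_m\kappa_me^{im\theta_a}I_m$ caused by the core is common. The shift caused by the tail is $o(1)$ by (22).

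We have proved the following *decoupling property*. Put $\tau=J(0)t/N$. On every $\tau$-interval of any fixed length, the phase differences in a cluster satisfy, up to a uniform error $o(1)$, the integrated equations for the phase differences of
$$\frac{d\phi_a}{d\tau}=x_a+\sum_{a'=1}^k\sin(\phi_{a'}-\phi_a).\tag{23}$$

Now we choose $k$ and the $x_a$ so that (23) has a horseshoe that survives such errors. Let $1/\epsilon$ be a large integer. Take two groups of $1/\epsilon$ oscillators with $\epsilon x_a=\pm(1+3\epsilon)$, one oscillator with $x_a=\mu$, and one with $\epsilon x_a=x$. We fix $x$ first, then $\mu$, and then $\epsilon$. In this construction, $t$ denotes $\tau/\epsilon$ and $o(1)$ refers to $\epsilon\to0$.

Let $\mathcal S$ be the invariant manifold on which each group has a single phase. Write the four phases as $\Theta\pm\beta$, $\Theta+\chi$ and $\Theta+\psi$. Then
$$\begin{aligned}\dot\beta&=1-\sin2\beta+\epsilon E,\qquad E=3-\sin\beta\,(\cos\chi+\cos\psi)\in[1,5],\\ \dot\chi&=-2\cos\beta\sin\chi+\epsilon\{\mu+\sin(\psi-\chi)-\cos\beta\,(\sin\chi+\sin\psi)\},\\ \dot\psi&=x-2\cos\beta\sin\psi+O(\epsilon).\end{aligned}\tag{24}$$
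Shifting $\beta$, $\chi$ and $\psi$ by $\pi$ does not change the phase differences. Since $\dot\beta>0$, the passage from $\beta=\pi/2$ to $\beta=3\pi/2$ defines a return map $P$ on the torus of $(\chi,\psi)$.

At $\epsilon=0$, the solution with $\beta(0)=\pi/2$ is $\beta_0=3\pi/4+\arctan(2t-1)$. Put
$$H=2\cos\beta_0=\frac{-2t}{\sqrt{2t^2-2t+1}},\qquad\rho=\exp\int_0^tH,\qquad f=\rho\,(1-H/2).$$
Both $\rho$ and $f$ decay exponentially as $t\to\pm\infty$. With $\chi=\epsilon\zeta$, the limiting equations are
$$\dot\psi=x-H\sin\psi,\qquad \frac d{dt}(\rho\zeta)=\mu\rho+f\sin\psi.\tag{25}$$
As functions of $\psi(0)$, define
$$\zeta_*=\int_{-\infty}^0(\mu\rho+f\sin\psi)\,dt,\qquad\mathcal M=\int_{-\infty}^\infty(\mu\rho+f\sin\psi)\,dt .$$
A solution that is bounded as $t\to-\infty$ has $\zeta(0)=\zeta_*$. Every solution has $\rho\zeta\to\zeta(0)-\zeta_*+\mathcal M$ as $t\to\infty$.

Let us show that the Melnikov function $\mathcal M$ is nonconstant for some arbitrarily large values of $x$. Suppose instead that it is constant for all large $x$. The variable $z=e^{i\psi}$ obeys $\dot z=ixz+H(1-z^2)/2$, whose flow consists of automorphisms of the unit disc. So $\int fz\,dt$ is analytic in $z(0)$, and its imaginary part is constant on the unit circle. Its derivative at $z(0)=0$ must vanish:
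$$\int f(t)\,e^{ixt}\exp\Big(-\int_0^tHz\Big)dt=0,\qquad z(0)=0.\tag{26}$$

For frozen $H$, the equation for $z$ has a fixed point of size $O(1/x)$. This point travels a total distance $O(1/x)$, since $H$ has bounded variation. The flow preserves hyperbolic distance, so $|z|\le C/x$ for real $t$.

The function $H$ is analytic in the strip $0\le{\rm Im}\,t<1/2$. There $|H|\le C\varrho^{-1/2}$, where $\varrho=\min(1,|t-(1+i)/2|)$. Integrating upward from the real axis gives, as long as $|z|\le1$,
$$|z(t+iy)|\le\frac Cx+\int_0^ye^{-x(y-y')}|H(t+iy')|\,dy' .$$
Since $\varrho(t+iy')\ge\max\{\varrho(t+iy),y-y'\}$, we obtain $|z|\le C\min(x^{-1/2},x^{-3/4}\varrho^{-1/4})$ throughout the strip. Hence $|\int_0^tHz|\le Cx^{-3/4}(1+|t|)$. Also $|f|\le C\varrho^{-1/2}e^{-|{\rm Re}\,t|}$.

Moving the contour in (26) to ${\rm Im}\,t=1/2$ now gives
$$\int f(t+i/2)e^{ixt}dt=O(x^{-3/4})\qquad(x\to+\infty).$$
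The left side equals $e^{x/2}\int fe^{ixt}dt$, so it decays exponentially as $x\to-\infty$. Therefore $f(t+i/2)$ is square integrable. This is false, because its modulus is comparable to $|t-1/2|^{-1/2}$ near $t=1/2$.

We fix a large $x$ for which $\mathcal M$ is nonconstant, and choose $\mu$ so that $\mathcal M$ takes both signs. There are $r_0>0$ and an arc with endpoints $\psi_\pm$ such that $\pm\mathcal M(\psi_\pm)>2r_0$. Let $\mathcal R$ be the part over this arc of the annulus
$$|\chi/\epsilon-\zeta_*(\psi)|\le r_0.\tag{27}$$
A path *crosses* $\mathcal R$ if it lies in $\mathcal R$ and joins the two sides $\psi=\psi_\pm$.

Let us follow a passage that starts in $\mathcal R$, and let $t_1$ be its duration. Define $\alpha$ continuously by $\tan(\beta-5\pi/4)=\sqrt\epsilon\tan\alpha$, and put $s=\sqrt\epsilon\,t$. Then $\alpha$ runs from $-\pi/2+o(1)$ to $\pi/2+o(1)$, and
$$\frac{d\alpha}{ds}=2\sin^2\alpha+E\cos^2\alpha+O(\epsilon).\tag{28}$$
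Hence $0.6<\sqrt\epsilon\,t_1<4$. Comparison with $\beta_0$ at both ends shows that $-2\cos\beta\ge1/2$ on $[1,t_1-1]$. These two facts hold for every passage on $\mathcal S$.

Let $t_f$ be the first time at which $|\chi|=\pi/2$, and put $s_f=\sqrt\epsilon\,t_f$. On $[1,t_1-1]$, crossings of $\pm\pi/2$ are transversal and directed away from $0$. So
$$K_\pm=\{\text{points of }\mathcal R\text{ with }s_f\le1/2\text{ and }\chi(t_f)=\pm\pi/2\}$$
are disjoint compact sets. Their subsets with $s_f<1/2$ are open in $\mathcal R$.

On $[1,t_1-1]$, $|\chi|$ grows at exponential rate at least $1/4$ while $C\epsilon\le|\chi|\le\pi/2$. After $t_f$, $|\chi\mp\pi|$ decays in the same way. Orbits from $K_\pm$ thus satisfy
$$|\chi|\le Ce^{-(t_f-t)/4}+C\epsilon\quad(t\le t_f),\qquad|\chi\mp\pi|\le Ce^{-(t-t_f)/4}+C\epsilon\quad(t_f\le t\le t_1).\tag{29}$$
We need three properties of these sets.

First, the side $\psi=\psi_\pm$ lies in $K_\pm$ and has $s_f=o(1)$. Indeed, the solution of (25) starting there has $\zeta\to\pm\infty$. So $\pm\chi$ exceeds $C\epsilon$ at a fixed time, and $t_f=O(\log(1/\epsilon))$.

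Second, $|\chi/\epsilon-\zeta_*(\psi)|=o(1)$ on $P(K_\pm)$. By (29), $(\chi\mp\pi)/\epsilon$ is bounded on a final time interval whose length tends to infinity. Shift the angles by $\pi$ and move the origin of time to $t_1$. Any limit as $\epsilon\to0$ is then a solution of (25) that is bounded as $t\to-\infty$, so it has $\zeta(0)=\zeta_*$.

Third, the advance of $\psi$ depends strongly on $s_f$. In (28), $(\sin\beta+1/\sqrt2)\cos^2\alpha=o(1)$ uniformly. By (29), $\cos\chi-{\rm sgn}(s_f-s)\to0$ in $L^1(ds)$. Since $|\dot\psi-x|\le3$, integration by parts gives $\int\cos\psi\cos^2\alpha\,ds=O(1/x)$. By Gronwall's inequality, $\alpha$ is within $O(1/x)+o(1)$ of the solution of
$$\frac{d\alpha}{ds}=2\sin^2\alpha+\Big(3+\frac{{\rm sgn}(s_f-s)}{\sqrt2}\Big)\cos^2\alpha,\qquad\alpha(0)=-\frac\pi2 .$$
Let $s_1(s_f)$ be the time at which this solution reaches $\pi/2$. It is continuous in $s_f$, and $s_1(1/2)<s_1(0)$ by comparison. For small $\epsilon$, the advance of $\psi$ is
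$$\epsilon^{-1/2}\{x\,s_1(s_f)+O(1)\},$$
with an absolute constant in $O(1)$. Since $x$ is large, the advances for $s_f=o(1)$ and $s_f=1/2$ differ by an amount that diverges as $\epsilon\to0$.

Now take a path crossing $\mathcal R$. Followed from the side $\psi_\pm$, it starts in $K_\pm$ with $s_f=o(1)$. It must eventually leave $K_\pm$, and it can do so only at $s_f=1/2$. For small $\epsilon$, the image of this subpath lies in the middle half of the annulus (27) and winds around it more than three times.

Fixing such an $\epsilon$, we obtain $\delta_0>0$ with the following *stretching property*. For either sign, every path crossing $\mathcal R$ has a subpath $\gamma$ in $K_\pm$ such that every path uniformly $\delta_0$-close to $P\circ\gamma$ has a subpath crossing $\mathcal R$.

The manifold $\mathcal S$ is also exponentially attracting. Infinitesimal differences within a group decay at the rate $2\cos^2\beta+O(\epsilon)$, and the integral of this rate over any passage exceeds one.

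Now we return to the network and prove the lower bound in (i). Here $o(1)$ again refers to $N\to\infty$. Fix the initial phases outside the $Q$ clusters arbitrarily, and fix a path $\gamma_0:[0,1]\to\mathcal R$ crossing $\mathcal R$. For $\mathbf s\in[0,1]^Q$, start the $c$th cluster on $\mathcal S$, with $\Theta=0$, $\beta=\pi/2$ and $(\chi,\psi)=\gamma_0(s_c)$.

Over a suitable fixed $\tau$-interval, the flow (23) halves small distances to $\mathcal S$. By the decoupling property and Gronwall's inequality, the true motion adds only $o(1)$ over that interval. So every cluster remains within $o(1)$ of $\mathcal S$ forever.

Read off $(\beta,\chi,\psi)$ using one member of each group, and average their continuous lifts over $[\tau,\tau+\delta_1]$, with $\delta_1$ small and fixed. For large $N$, the averages are within $C\delta_1$ of the original variables, and they satisfy (24) with a pointwise error at most $C\delta_1$. In particular, the averaged $\beta$ increases at a rate bounded below.

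Let $p_0^c=\gamma_0(s_c)$. For $i\ge1$, let $p_i^c$ be the point of the section reached when the averaged $\beta$ of cluster $c$ equals $\pi/2+i\pi$. These points depend continuously on $\mathbf s$. Successive crossings are at most a fixed time $\tau_0$ apart. If $\delta_1$ is small enough, then
$$|p^c_{i+1}-P(p^c_i)|<\delta_0\qquad\text{for all }i\ge0 .$$

Prescribe $L$ signs for each cluster. Let $\mathcal C_c$ be the compact set of $\mathbf s$ for which $p^c_0,\dots,p^c_{L-1}$ lie in the prescribed sets $K_\pm$. Along any path in the cube from the face $s_c=0$ to the face $s_c=1$, the point $p^c_0$ crosses $\mathcal R$. Applying the stretching property $L$ times shows that this path meets $\mathcal C_c$.

We use the following form of the Poincaré–Miranda theorem [14, Theorem 3.2]. If, for each $c$, a compact set $\mathcal C_c\subset[0,1]^Q$ meets every path between the $c$th pair of opposite faces, then $\bigcap_c\mathcal C_c$ is nonempty. Thus all $2^{QL}$ prescriptions are realized by solutions of (1).

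Suppose that two of these solutions remain close up to $\tau=(L+1)\tau_0$. Then their averaged variables are close, and so are their crossing times and crossing points. Since $K_+$ and $K_-$ are a positive distance apart, different prescriptions give orbits separated by a distance independent of $L$. Letting $L\to\infty$ and using (7), we obtain
$$h_{\rm top}\ge\frac{J(0)\log2}{\tau_0}\,\frac QN>e^{-\sqrt{\log N}} .$$
This completes the proof of the theorem. ∎

In summary, for the interactions (2) and the one-humped densities (3), a typical large network below the synchronization threshold has positive topological entropy of size $N^{o(1)}$. The lower bound comes from $N^{1-o(1)}$ clusters of desynchronized oscillators. In each cluster, two groups slip past one another once in a time of order $N$, and a central oscillator follows either the faster or the slower group. All these choices can be prescribed independently, whatever the initial phases outside the clusters. Meanwhile, the root-mean-square order parameters are at most $N^{-1/2+o(1)}$ on every trajectory. In this sense, finite-size chaos and regular motion in the limit, as proposed in [4], both hold in the paramagnetic phase.

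Two questions remain. The proof does not show that a Lebesgue-typical initial condition has a positive Lyapunov exponent, and our clusters appear only at sizes far beyond those simulated. Nor does it cover the synchronized phases, including the pendulum state in which the Lorenz plot of [4] was drawn. An extension would first need an analogue of (iii) for fluctuations about a nonzero field.

---

[1] A. T. Winfree, J. Theor. Biol. **16**, 15 (1967).

[2] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[3] H. Chiba, Ergodic Theory Dynam. Systems **35**, 762 (2015); B. Fernandez, D. Gérard-Varet and G. Giacomin, Ann. Henri Poincaré **17**, 1793 (2016); H. Dietert, B. Fernandez and D. Gérard-Varet, arXiv:1606.04470; H. Dietert, arXiv:1707.03475.

[4] T. Uezu, T. Kimoto and M. Okada, arXiv:1203.1767.

[5] O. V. Popovych, Y. L. Maistrenko and P. A. Tass, Phys. Rev. E **71**, 065201(R) (2005).

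[6] M. Carlu, F. Ginelli and A. Politi, Phys. Rev. E **97**, 012203 (2018); arXiv:1710.03966.

[7] C. Bick, M. J. Panaggio and E. A. Martens, arXiv:1802.05481; L. D. Smith and G. A. Gottwald, arXiv:1905.02859.

[8] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994); S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009).

[9] C. Muscalu, T. Tao and C. Thiele, Nonlinearity **16**, 219 (2003); arXiv:math/0205139.

[10] L. C. Young, Acta Math. **67**, 251 (1936).

[11] M. Christ and A. Kiselev, J. Funct. Anal. **179**, 409 (2001); R. Oberlin, A. Seeger, T. Tao, C. Thiele and J. Wright, J. Eur. Math. Soc. **14**, 421 (2012).

[12] V. K. Melnikov, Trans. Moscow Math. Soc. **12**, 1 (1963).

[13] J. Kennedy and J. A. Yorke, Trans. Amer. Math. Soc. **353**, 2513 (2001).

[14] M. Pireddu and F. Zanolin, arXiv:0704.2328.

[15] D. Ruelle, Bol. Soc. Brasil. Mat. **9**, 83 (1978).
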